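# A monotone Hirsch bound for the transportation problem: $(m-1)(n-1)$ dual simplex pivots suffice

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a feasible transportation problem with $m$ supply nodes and $n$ demand nodes, every dual feasible basis can be turned into an optimal one by at most $(m-1)(n-1)$ dual simplex pivots, none of which decreases the dual objective. This number cannot be lowered. If all $mn$ arcs are present it is the Hirsch bound, so the monotone Hirsch conjecture holds for these dual transportation polyhedra. For arbitrary uncapacitated networks with $N$ nodes, the number of such pivots needed in the worst case is $N^2/4+O(N\log N)$. The pivots are found in strongly polynomial time by rules which use a precomputed optimal basis.

*Keywords:* Transportation problem; Monotone Hirsch conjecture; Dual network simplex method; Signatures

## 1. Introduction

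Let $(V,E)$ be a connected directed graph without loops, with $N\ge 2$ nodes and $k$ arcs. An arc $e$ leads from its tail $e^-$ to its head $e^+$. A *row node* is the tail of some arc, and a *column node* is the head of some arc. There are $m$ row nodes and $n$ column nodes, and a node may be both. We are given costs $c:E\to\mathbb R$ and supplies $d:V\to\mathbb R$ with $d(V)=0$, where $d(S):=\sum_{w\in S}d(w)$. The uncapacitated network problem NP asks for a flow $x\ge0$ which minimizes $\sum_e c(e)x(e)$ subject to

$$\sum_{e^-=w}x(e)-\sum_{e^+=w}x(e)=d(w),\qquad w\in V. \tag{1.1}$$

The transportation problem TP is the case in which no node is both a row node and a column node. It is *complete* if there is exactly one arc from each row node to each column node.

The dual of NP is

$$\max\sum_{w\in V}d(w)\pi(w)\quad\text{subject to}\quad \bar c(e):=c(e)-\pi(e^-)+\pi(e^+)\ge0,\quad e\in E. \tag{1.2}$$

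We normalize $\pi$ to vanish at a fixed node and denote the feasible region of (1.2) by $P$.

A spanning tree $T$ determines a potential $\pi_T$ whose reduced costs $\bar c_T$ vanish on $T$. It also determines a solution $x_T$ of (1.1), possibly with negative entries, which vanishes outside $T$. Summing (1.1) over a node set $S$ gives

$$d(S)=\sum_{e\in T\text{ leaves }S}x_T(e)-\sum_{e\in T\text{ enters }S}x_T(e). \tag{1.3}$$

The tree $T$ is *dual feasible* if $\bar c_T\ge0$, and *optimal* if in addition $x_T\ge0$. The vertices of $P$ are the potentials of the dual feasible trees.

Let $T$ be dual feasible and $e\in T$. Let $H$ and $K$ be the components of $T-e$ which contain $e^+$ and $e^-$, respectively. A *pivot* on $e$ drops $e$ and adds an arc $f$ from $H$ to $K$ of least reduced cost. The potentials on $H$ rise by $\bar c_T(f)$ relative to those on $K$, and $T-e+f$ is again dual feasible. The corresponding vertex of $P$ stays in place or moves along an edge. Since $x_T(e)=d(K)=-d(H)$, the dual objective changes by $-x_T(e)\bar c_T(f)$. We call the pivot *monotone* if $x_T(e)\le0$. If NP is feasible and $x_T(e)<0$, then $d(H)>0$, so an arc from $H$ to $K$ exists.

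For a complete TP with $m,n\ge2$, the polyhedron $P$ has dimension $m+n-1$ and $mn$ facets. Its Hirsch bound, the difference of these numbers, is $(m-1)(n-1)$. Balinski [3] proved that any two vertices are joined by a path of at most this length, and that the bound is sharp. His paths are steered by the degree sequence, or *signature*, of the tree, and they take no account of $d$. They led to the signature method for the assignment problem [4]. Kleinschmidt, Lee and Schannath [9] and Balinski and Rispoli [5] extended that method to special classes of supplies and demands. Kleinschmidt and Schannath [10] proposed their strongly polynomial scaling algorithm as its counterpart for general TP.

These papers lead to the question whether every transportation problem can be solved along a path of Hirsch length on which the dual objective never decreases. This is the monotone Hirsch conjecture for dual transportation polyhedra. A bound on the diameter does not settle it. For instance, Todd [14] showed that the monotone conjecture fails for polytopes of dimension four.

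We answer the question affirmatively. If NP is feasible, then at most $(m-1)(n-1)$ monotone pivots lead from any dual feasible tree to an optimal one. A two-sided version of our rule needs at most $N^2/4+N\ln(2N)$ monotone pivots, and the constant $1/4$ is best possible. Both rules consult an optimal tree computed beforehand. The results therefore concern the length of the best simplex path, and they do not give a faster way of solving TP.

For general supplies, the earlier pivot bounds come from scaling algorithms, which do not know the optimum. Orlin [11] gave a dual simplex rule with $O(N^3\log N)$ pivots. Orlin, Plotkin and Tardos [13] reached $O(N^2\log N)$ pivots with a strategy which, as we understand it, also admits pivots that are not monotone. See also Armstrong and Jin [2]. Adler and Cosares [1] proved the ordinary Hirsch bound for complete networks, and gave a dual simplex method with at most $\min\{k-N+1,\,N(N-1)/2\}$ pivots for special cases of NP which include shortest paths. Borgwardt, Finhold and Hemmecke [8] bounded the diameter of $P$ by $\min\{(N-1)k,\,N^3/6\}$, without monotonicity. For the primal polytopes, see [7] on the Hirsch bound and [6] on monotone paths.

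We borrow three ideas. Arcs shared with the target tree are contracted, as in [8]. Pivots are counted by a signature, as in [3]. The algorithm of [10] is built on keeping supplies shipped, and we retain a purely combinatorial trace of this: a contracted node with positive supply never loses its last outgoing tree arc. This last condition is what makes the signature count compatible with monotonicity.

Section 2 describes the two rules. Section 3 states the theorems and proves them.

## 2. The pivoting algorithms MTP and MTP2

From now on NP is feasible and $T_0$ is a given dual feasible tree. We first remove degeneracy, so that the following two conditions hold.

(A) If $T$ is dual feasible and $e\notin T$, then $\bar c_T(e)>0$.

(B) There is a dual feasible tree $T^*$ with $x_{T^*}(e)>0$ for all $e\in T^*$.

**Lemma 1.** *There are costs $c'$ and supplies $d'$ which satisfy (A) and (B), keep $T_0$ dual feasible, and have the following properties. The tree $T^*$ is optimal for $(c,d)$. Every pivot for $(c',d')$ on an arc of negative flow is a monotone pivot for $(c,d)$.*

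**Proof.** Number the arcs outside $T_0$ as $e_1,e_2,\dots$, and obtain $c'$ by adding $\rho^i$ to $c(e_i)$, where $\rho>0$. Then $T_0$ stays dual feasible. For any spanning tree $T$, the reduced cost of an arc $e\notin T$ is a signed sum of the costs on the cycle in $T+e$. This cycle contains some $e_i$. So the reduced cost changes by a nonzero polynomial in $\rho$ without constant term. For small $\rho$, all the new reduced costs of non-tree arcs are nonzero, and those which were negative stay negative. Hence (A) holds, and every tree which is dual feasible for $c'$ is dual feasible for $c$.

Consider a pivot for $c'$ from $T$ to $T-e+f$. For the costs $c$, the exchange lowers the reduced cost of every arc from $H$ to $K$ by $\bar c_T(f)$. Both trees are dual feasible for $c$, so $f$ has least reduced cost among these arcs. Thus the exchange is also a pivot for $c$.

By linear programming duality there is an optimal tree $T^*$ for $(c',d)$. It is optimal for $(c,d)$ as well. Let $\gamma$ be the supply vector of the flow which is $1$ on $T^*$ and $0$ elsewhere, and put $d':=d+\delta\gamma$ with $\delta>0$. Then (B) holds. For small $\delta$, every node set $K$ with $d'(K)<0$ has $d(K)\le0$, which proves the last claim. □

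For integer data one can take $\rho=1/2$ and $\delta=1/N$. We now assume (A) and (B), and write $c,d$ for the perturbed data.

Let $T$ be the current dual feasible tree. Its *blocks* are the node sets of the components of $(V,T\cap T^*)$. An arc of $T$ or $T^*$ has both ends in the same block exactly when it lies in $T\cap T^*$. A block $A$ is a *surplus block* if $d(A)>0$, and a *deficit block* if $d(A)<0$. A surplus block is *anchored* if some arc of $T$ leaves it, and *free* otherwise. These two words apply to surplus blocks only. We put

$$\Phi(T):=\text{the number of blocks of }T\text{ which are not anchored.}$$

Thus $\Phi$ counts the free blocks and the blocks with $d(A)\le0$.

**Lemma 2.** *If $T\ne T^*$, then $T$ has a free block.*

**Proof.** Let $\eta:=\pi_{T^*}-\pi_T$. For every arc $e$,

$$\eta(e^+)-\eta(e^-)=\bar c_{T^*}(e)-\bar c_T(e).$$

So $\eta$ is constant on each block. By (A), it increases strictly along every arc of $T\setminus T^*$ and decreases strictly along every arc of $T^*\setminus T$. Let $R$ be a block on which $\eta$ is largest. Then no arc of $T$ leaves $R$, and no arc of $T^*$ enters $R$. Since $R\ne V$, some arc of $T^*$ leaves $R$. Now (B) and (1.3), applied to $T^*$, give $d(R)>0$. □

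A free block $R$ always has an entering tree arc of negative flow. However, that arc might be the only one which leaves another surplus block. We therefore enlarge $R$ before choosing the pivot.

```
procedure Collect(R);
begin
U := R;
while there is an anchored block A outside U such that
      every arc of T which leaves A ends in U
   do U := U ∪ A;
end;
```

A block which qualifies for addition keeps qualifying as $U$ grows. Hence the resulting set $U(T,R)$ does not depend on the order of the additions. The stopping condition says:

> (∗) Every anchored block outside $U(T,R)$ is left by an arc of $T$ whose head is outside $U(T,R)$.

Call a pivot *safe* if the dropped arc is not in $T^*$ and is not the only arc of $T$ leaving some surplus block.

**Lemma 3.** *Let $R$ be a free block and $U:=U(T,R)$.*

*(a) $U$ is a union of surplus blocks, it is connected in $T$, and no arc of $T$ leaves it.*

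*(b) If $R'\ne R$ is another free block, then $U(T,R')$ and $U$ are disjoint.*

*(c) Some arc $e\in T$ entering $U$ has $x_T(e)<0$. Every pivot on an arc entering $U$ is safe.*

**Proof.** The properties in (a) hold for $R$ and survive each addition.

Contract the blocks in $T$. By construction, every block in $U$ then has a directed path to $R$. If one of these blocks lay in $U(T,R')$, then so would $R$, by (a). But the only free block in $U(T,R')$ is $R'$. This proves (b).

By (a) and (1.3), the flows on the tree arcs entering $U$ sum to $-d(U)<0$, so one of them is negative. An arc of $T$ entering $U$ joins different blocks and is therefore not in $T^*$. If its tail lies in a surplus block, then this block is anchored and outside $U$. By (∗), another arc of $T$ leaves it. □

The pivots of our algorithms are performed by the following procedure.

```
procedure Release(R);
begin
Collect(R);
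choose an arc e ∈ T which enters U and has x_T(e) < 0;
pivot on e;
update T and its blocks;
end;
```

The first algorithm works on one free block until $\Phi$ goes down.

```
algorithm MTP;
T := T_0;
while T ≠ T* do begin
   choose a free block R;
   repeat Release(R) until Φ has decreased;
   end;
```

One pass through the while-loop is a *stage*. Lemma 5 will show that $R$ is still a free block whenever "Release" is called again within a stage.

For the second algorithm we use a symmetry. The *reverse network* is obtained by reversing all arcs and replacing $d$ by $-d$. This negates the potentials. It leaves reduced costs, tree flows, pivots and blocks unchanged, and it exchanges surplus and deficit blocks. Call a block *co-free* if it is free in the reverse network, that is, if it is a deficit block which no arc of $T$ enters. For a co-free block $R$, the set $U(T,R)$ and the procedure "Release" are understood in the reverse network.

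Let $s$ be the total number of free and co-free blocks. The *load* of a free block $R$ is the number of arcs of $T\setminus T^*$ whose head lies in $U(T,R)$. The load of a co-free block $R$ is the number of arcs of $T\setminus T^*$ whose tail lies in $U(T,R)$.

```
algorithm MTP2;
T := T_0;
while T ≠ T* do begin
   choose a free or co-free block R of least load;
   repeat Release(R)
      until an arc of T* has been added or s has decreased;
   end;
```

One pass through this while-loop is a *phase*.

## 3. Complexity and correctness

The theorems refer to the original data, which may be degenerate.

**Theorem 1.** *Let NP be feasible, with $m$ row nodes and $n$ column nodes, and let $T_0$ be any dual feasible tree. Then at most $(m-1)(n-1)$ monotone pivots lead from $T_0$ to an optimal tree. For all $m$ and $n$ there are a complete TP and a starting tree for which no smaller number of pivots, monotone or not, suffices.*

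**Theorem 2.** *Let NP be feasible, with $N$ nodes, and let $T_0$ be any dual feasible tree. Then at most $N^2/4+N\ln(2N)$ monotone pivots lead from $T_0$ to an optimal tree. For every $N\ge2$ there is an instance which needs $\lfloor N^2/4\rfloor-N+1$ pivots.*

If $d(S)\ne0$ for all nonempty proper subsets $S$ of $V$, then no tree arc has flow zero. In that case all these pivots are ordinary dual simplex pivots on arcs of negative flow.

We begin with the effect of a single pivot on the blocks.

**Lemma 4.** *Let $T'=T-e+f$ arise from $T$ by a safe pivot.*

*(a) Neither $\Phi$ nor the number of free blocks increases.*

*(b) Suppose $\Phi(T')=\Phi(T)$. Then every free block of $T$ is a free block of $T'$. Moreover, every anchored block of $T'$ is either an anchored block of $T$, or the union of two anchored blocks of $T$ which are joined by $f\in T^*$.*

**Proof.** Since $e\notin T^*$, every block of $T$ is connected in $T-e$. So $f^-$ and $f^+$ lie in different blocks $A$ and $B$. Since the pivot is safe, every anchored block of $T$ is left by an arc of $T-e$.

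Suppose first that $f\notin T^*$. Then the blocks do not change, and anchored blocks stay anchored. The only possible change of status is that $A$ turns from free to anchored, in which case $\Phi$ decreases. Both claims follow.

Now suppose that $f\in T^*$. Then $A$ and $B$ are replaced by $C:=A\cup B$, and all other blocks keep their status. As $T'$ is a tree, $f$ is its only arc between $A$ and $B$. Therefore

$$\text{every arc of }T-e\text{ which leaves }A\text{ or }B\text{ also leaves }C. \tag{3.1}$$

In particular, if $A$ or $B$ is anchored, then some arc of $T'$ leaves $C$. This has two consequences.

(i) If $A$ and $B$ are surplus blocks and at least one of them is anchored, then $C$ is anchored.

(ii) If $C$ is free, then $A$ or $B$ is free. Indeed, one of them is a surplus block, and neither is anchored.

By (ii), the number of free blocks does not increase. If $A$ and $B$ are both anchored, then $\Phi$ is unchanged by (i). Otherwise they contribute at least $1$ to $\Phi(T)$, while $C$ contributes at most $1$ to $\Phi(T')$. This proves (a).

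If $\Phi$ is unchanged, only two cases are possible. In the first, $A$, $B$ and $C$ are all anchored. In the second, exactly one of $A,B$ is anchored and $C$ is not. By (i), the other one of $A,B$ is then not a surplus block. In both cases neither $A$ nor $B$ is free, and (b) follows. □

The next lemma says that the set $U$ can only shrink while $\Phi$ stays constant.

**Lemma 5.** *Let $R$ be a free block of $T$ and $U:=U(T,R)$. Let $T'=T-e+f$ arise by a pivot on an arc $e$ entering $U$. Then $f^+\notin U$. If $\Phi(T')=\Phi(T)$, then $R$ is a free block of $T'$ and $U(T',R)\subseteq U$.*

**Proof.** The set $U$ is connected in $T-e$ and contains $e^+$. Hence $U\subseteq H$, whereas $f^+\in K$.

Assume $\Phi(T')=\Phi(T)$. The pivot is safe by Lemma 3, so $R$ is a free block of $T'$ by Lemma 4. Run "Collect" for $T'$, and suppose that $Z$ is the first block added which is not contained in $U$. Then $Z$ is anchored in $T'$, and all arcs of $T'$ leaving $Z$ end in $U$.

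By Lemma 4(b) there are two cases. If $Z$ is an anchored block of $T$, put $B:=Z$. If $Z$ is the union of two anchored blocks of $T$ joined by $f$, let $B$ be the one which contains $f^+$. In both cases $B$ is an anchored block of $T$ outside $U$.

By (∗), some arc $g\in T$ leaves $B$ and has its head outside $U$. Since $e^+\in U$, we have $g\ne e$, and so $g\in T'$. The arc $g$ leaves $Z$; in the second case this is (3.1). This contradicts the fact that all arcs of $T'$ leaving $Z$ end in $U$. □

**Lemma 6.** *A stage of MTP has at most $m-1$ pivots.*

**Proof.** Define the signature of a spanning tree $T$ by

$$\sigma_T(w):=|\{e\in T: e^+=w\}|-\begin{cases}0&\text{if }w\text{ is a row node},\\ 1&\text{otherwise.}\end{cases}$$

A node which is not a row node is the head of at least one tree arc. So $\sigma_T\ge0$, and

$$\sigma_T(V)=(N-1)-(N-m)=m-1.$$

A pivot which drops $e$ and adds $f$ moves one unit of $\sigma$ from $e^+$ to $f^+$.

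Consider the first $t$ pivots of a stage. Let the $i$th of them lead from $T^{(i)}$ to $T^{(i+1)}$, and put $U_i:=U(T^{(i)},R)$. By Lemma 4, each of the first $t-1$ pivots leaves $\Phi$ unchanged. By Lemma 5 the sets $U_i$ are therefore well defined, and $U_1\supseteq U_2\supseteq\dots\supseteq U_t$. In the $i$th pivot, the head of the dropped arc lies in $U_i$ and the head of the added arc does not. Hence

$$\sigma_{T^{(i+1)}}(U_i)=\sigma_{T^{(i)}}(U_i)-1,\qquad i=1,\dots,t.$$

Since the sets shrink and the signatures are nonnegative,

$$0\le\sigma_{T^{(t+1)}}(U_t)\le\sigma_{T^{(1)}}(U_1)-t\le m-1-t.$$

Thus $t\le m-1$. □

**Lemma 7.** *MTP has at most $n-1$ stages.*

**Proof.** A block without a column node contains no arc. It is therefore a single node $w$ which is the head of no arc of $E$. Both $T_0$ and $T^*$ contain an arc leaving $w$. By (B) we have $d(w)>0$, so this block is anchored. Every block counted by $\Phi(T_0)$ thus contains a column node, and $\Phi(T_0)\le n$.

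Each stage decreases $\Phi$. Since $d(V)=0$, there is always a block which is not a surplus block, so $\Phi\ge1$ throughout. □

By Lemmas 2, 3 and 5, every step of MTP can be carried out as long as $T\ne T^*$. By Lemmas 6 and 7, the algorithm reaches $T^*$ after at most $(m-1)(n-1)$ pivots, each on an arc of negative flow. Together with Lemma 1 this gives the upper bound of Theorem 1. We turn to the two-sided rule.

**Lemma 8.** *In MTP2 the number $s$ never increases. A phase which begins with $b$ blocks, of which $s$ are free or co-free, has at most $1+(b-2)/s$ pivots.*

**Proof.** A pivot made for a free block is safe by Lemma 3. It is also safe in the reverse network, because the dropped arc is not in $T^*$ and its head lies in a surplus block, so that it enters no deficit block. By symmetry, a pivot made for a co-free block is safe in both networks as well. By Lemma 4(a), neither the number of free blocks nor the number of co-free blocks ever increases.

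Suppose the phase works on a free block $R$; the other case is symmetric. A pivot which does not end the phase changes neither the blocks nor the number of free blocks. It therefore leaves $\Phi$ unchanged. By Lemma 5, $R$ stays free and $U(T,R)$ does not grow. The head of the dropped arc was in $U(T,R)$ and the head of the added arc is not, so the load of $R$ decreases. Before any pivot the load is at least $1$, because it counts the arc to be dropped. Hence the number of pivots in the phase is at most the initial load of $R$.

At the beginning of the phase, consider the $s$ sets $U(T,R')$ with $R'$ free or co-free. They are connected in $T$. They are pairwise disjoint, by Lemma 3(b) and because they consist of surplus blocks in one case and of deficit blocks in the other.

Each of the $b-1$ arcs of $T\setminus T^*$ is counted in at most two loads, once for its head and once for its tail. An arc which is counted twice joins two of the $s$ sets. Since $T$ is a tree, there are at most $s-1$ such arcs. So the loads sum to at most $b+s-2$, and the least load is at most $1+(b-2)/s$. □

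By Lemma 2, applied to both networks, $s\ge2$ whenever $T\ne T^*$. There are two kinds of phases.

A phase which ends by adding an arc of $T^*$ decreases $b$. By Lemma 8 it has at most $\lfloor b/2\rfloor$ pivots. These phases begin with distinct values of $b$, so together they have at most

$$\sum_{b=2}^N\lfloor b/2\rfloor=\lfloor N^2/4\rfloor$$

pivots.

Any other phase ends with a tree different from $T^*$ and with a smaller value of $s$. These phases therefore begin with distinct values of $s$ between $3$ and $N$. Together they have at most

$$\sum_{s=3}^N\Big(1+\frac{N-2}{s}\Big)\le(N-2)\Big(1+\ln\frac N2\Big)\le N\ln(2N)$$

pivots. Together with Lemma 1 this gives the upper bound of Theorem 2.

For the lower bounds we use the classical staircase example. The sharpness of $(m-1)(n-1)$ for the diameter is due to Balinski [3], and we include a proof for completeness.

**Lemma 9.** *For all $m$ and $n$ there is a complete TP with a dual feasible tree from which at least $(m-1)(n-1)$ pivots are needed to reach an optimal tree.*

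**Proof.** Give the arc from row $i$ to column $j$ the cost $c(i,j):=-ij$. For any potential,

$$\bar c(i,j')+\bar c(i',j)-\bar c(i,j)-\bar c(i',j')=(i'-i)(j'-j).$$

So if the potential is feasible and $(i,j)$, $(i',j')$ both have reduced cost zero, then $(i'-i)(j'-j)\ge0$. The arcs of reduced cost zero thus form a chain in the componentwise order.

A chain with $m+n-1$ elements is maximal. It is a staircase from $(1,1)$ to $(m,n)$ with exactly one arc for each value of $i+j$. Hence every dual feasible tree is a staircase, and no other arc has reduced cost zero for it. If two staircases differ in one arc, then the two exchanged arcs follow the same predecessor, and their row indices differ by one. So a pivot changes $\sum_{(i,j)\in T}i$ by exactly one.

Let $T_0$ consist of all arcs $(1,j)$ and $(i,n)$. Let $T_1$ consist of all arcs $(i,1)$ and $(m,j)$. Their reduced costs are $(i-1)(n-j)$ and $(m-i)(j-1)$, respectively, so both are dual feasible. Their sums of row indices differ by $(m-1)(n-1)$. Choose $d$ so that $T_1$ carries flow $1$ on each of its arcs. By complementary slackness, $T_1$ is then the only optimal tree. □

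Lemma 9 completes the proof of Theorem 1. With $m=\lceil N/2\rceil$ and $n=\lfloor N/2\rfloor$ it completes the proof of Theorem 2. □

**Corollary.** *Let a linear function attain its maximum on $P$ at a vertex $\pi^*$. Then every vertex of $P$ is joined to $\pi^*$ by a path of at most*

$$\min\{(m-1)(n-1),\ N^2/4+N\ln(2N)\}$$

*edges along which the function does not decrease. In particular, the dual polyhedron of every complete TP with $m,n\ge2$ satisfies the monotone Hirsch conjecture.*

**Proof.** Write the function as $\sum_w d(w)\pi(w)$, choosing the supply of the normalized node so that $d(V)=0$. By duality NP is feasible. Let $\gamma$ be the supply vector of the flow which is $1$ on a dual feasible tree with potential $\pi^*$, and $0$ elsewhere. Then $\pi^*$ is the only point of $P$ which maximizes the objective given by $\gamma$. Hence it is the only optimum for $d+\delta\gamma$ when $\delta>0$.

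For small $\delta$, every pivot which is monotone for $d+\delta\gamma$ is monotone for $d$. Apply Theorems 1 and 2 to $d+\delta\gamma$, and omit the pivots which do not move the vertex. □

For integer data both pivot sequences can be computed in strongly polynomial time. The perturbation of Lemma 1 adds $O(k)$ bits to each number. Optimal flows and potentials for $(c',d)$ are found by Orlin's algorithm [12]. The arcs of reduced cost zero then form a forest, since no cycle has signed cost zero under $c'$. Shifting the potentials of its components, one at a time, extends it to $T^*$ in $O(Nk)$ operations. After that each pivot takes $O(k)$ operations: $O(N)$ for the blocks, the tree flows and the sets $U(T,R)$, and $O(k)$ for the arc to be added.

**Remark 1.** Consider a feasible minimum cost flow problem on a connected network with $n$ nodes and $m$ arcs of finite capacity. The usual transformation turns each arc into a row node and each node into a column node. Theorem 1 shows that the transformed problem can be solved from any dual feasible tree by at most $(m-1)(n-1)$ monotone pivots. The best bound in [13] for this setting is $O(m^2\log n)$.

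**Remark 2.** Two questions are not settled here. First, a sparse network has a Hirsch bound of at most $k-N+1$, which may be much smaller than our bounds. Our rules may add an arc which was dropped earlier, and we do not prove the Hirsch bound for sparse networks. Second, under (A) and (B) the rules use $T^*$ only to ask whether an arc of the current tree belongs to it. We do not know whether $O(mn)$ monotone pivots can be guaranteed by a rule which, like the signature method, chooses the dropped arcs from $d$ and the trees seen so far.
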